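# The Worst-Case Price of Using min(K, L) Singular Vectors in Balanced Weighted Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods such as Bi-SCORE summarize a bipartite network with $K$ row communities and $L$ column communities by its $\min(K,L)$ leading singular vectors. This study determines how much that step can cost. We use the Poisson bipartite degree-corrected block model with logarithmic degrees and comparable numbers of rows and columns. The row communities are equally large and equally active, and the columns have equal expected degrees. For exact recovery of the rows, we compare the degree needed by unrestricted rules with the degree needed by rules that see only the truncated singular value decomposition and tolerate a small entrywise error in it. The worst-case ratio takes only three values. It is $1$ if $L\le K$, a universal constant between $2.03$ and $2.05$ if $K=2<L$, and infinite if $3\le K<L$. In the last case the worst-case spectral threshold is $K$ times the square of the optimal one, up to absolute constants, with degrees measured in units of $\log n$. The lower bounds also apply to Bi-SCORE run on exact singular vectors.

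## 1 Introduction

Citation data form a weighted bipartite network whose rows are citing journals and whose columns are cited journals. The two sides need not have the same number of communities, since a few fields may draw on many sources of knowledge. For such data, Xie, Pan and Zhang (2025) propose Bi-SCORE, an extension of the SCORE method of Jin (2015). With $K$ row communities and $L$ column communities, it keeps $\kappa=\min(K,L)$ singular vectors, forms entrywise ratios, and applies $k$-means.

When there are $n$ rows, a comparable number of columns, and degrees of order $d\gg\log n$, their bound on the number of misclustered rows is $O(n\log^3 n/d)$. One may hope to improve it by a finer analysis, or by replacing the ratios and $k$-means with better steps. All such improvements still start from the same $\kappa$ singular vectors. We ask how far they can go when $K\ne L$.

Earlier work on this question follows three lines. The first finds optimal rates for methods that return to the observed edges after a spectral start. It covers block models (Abbe and Sandon 2015), degree-corrected models (Gao et al. 2018) and bipartite models (Zhou and Amini 2020).

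The second shows how accurate spectral methods can be. Abbe et al. (2020) reach the exact recovery threshold for two symmetric communities, and Zhang (2023) finds the error exponent of spectral clustering. Ke and Wang (2022) remove the loss from degree heterogeneity in membership estimation by normalizing the matrix. Qing (2026) gives sufficient conditions for exact recovery in bipartite networks. Most recently, Zhou (2026) shows that the leading eigenpairs and the degrees attain the oracle risk up to a constant, provided the block matrix is square and nondegenerate.

The third gives lower bounds for classes of spectral methods. The closest work is Dhara et al. (2022). In most censored block models, they show that thresholding a combination of leading eigenvectors of one matrix fails on an interval of unspecified length above the optimal threshold. They name non-square matrices as a direction for future work. To our knowledge, the worst-case size of such a gap has not been determined.

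We determine it for every pair $(K,L)$ in the balanced model of Section 2.1. Consider all rules that use the rank-$\kappa$ approximation of the network and tolerate a small entrywise error in it. The largest factor by which they must increase the degree to recover the rows exactly is
$$
1\ \text{ if } L\le K,\qquad C_*\in(2.03,\,2.05)\ \text{ if } K=2<L,\qquad \infty\ \text{ if } 3\le K<L .
$$
The constant $C_*$ is the value of an explicit problem in two variables. It is already approached with $(K,L)=(2,3)$, the setting of most simulations of Xie, Pan and Zhang. In the infinite case we find the exact order of growth. Our derivation of the two thresholds follows the approach of Dhara et al., who linearize eigenvectors and study degree profiles. The main contribution is the sharp comparison of the thresholds in Theorems 1 and 2.

Section 2 presents the model, the spectral rules and the theory. Section 3 describes the extremal networks, and Section 4 discusses the limits of the results. The Appendix contains the proofs.

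## 2 Methodology

### 2.1 Weighted Bipartite DCBM

We use a balanced case of the weighted bipartite degree-corrected block model (DCBM) of Zhao, Hao and Zhu (2024). Row $i\le n$ has a label $c^r_i\in\{1,\dots,K\}$ and a heterogeneity parameter $\theta_i$. Column $j\le m$ has a label $c^c_j\in\{1,\dots,L\}$. Let $P_{kl}$ be the share of the citations of row community $k$ that goes to column community $l$, and put
$$
\pi_l=\frac1K\sum_{k}P_{kl},\qquad B_{kl}=\frac{P_{kl}}{\pi_l}.
$$
Given the labels and $\theta$, the weights $A_{ij}$ are independent Poisson variables with means
$$
\Omega_{ij}=\theta_i\,\frac dm\,B_{c^r_ic^c_j}.
$$

**Assumption 1.** *The integers $K,L\ge2$ and the matrix $P$ are fixed. The matrix $P$ has positive entries, unit row sums, distinct rows and rank $\kappa=\min(K,L)$. No two of its columns are proportional.*

We write $\mathcal P(K,L)$ for the set of these matrices. Proportional columns are excluded because they describe indistinguishable communities.

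**Assumption 2.** *We have $m\asymp n$ and $d=D\log n$ for a constant $D>0$. The column labels are deterministic, and the community sizes satisfy $m_l/m\to\pi_l$. The pairs $(\theta_i,c^r_i)$ are i.i.d. The label $c^r_i$ is uniform and independent of $\theta_i$. The law of $\theta_i$ is fixed, and its support is bounded with minimum $1$.*

Thus row $i$ has expected degree $(1+o(1))\theta_id$, and all columns have the same expected degree. Any loss that we find therefore cannot be attributed to heterogeneous column degrees. We study the row labels. The corresponding statements for columns follow by transposition.

### 2.2 Algorithm

We write $Q_{i\cdot}$ for a row of a matrix $Q$. Its spectral norm is $\|Q\|$, its Frobenius norm is $\|Q\|_F$, and its largest row norm is $\|Q\|_{2\to\infty}$. An event holds *with high probability* (whp) if its probability tends to one. Unspecified constants may depend on the fixed model parameters.

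Let $\widehat A=\widehat U\widehat\Lambda\widehat V^\top$ be the rank-$\kappa$ truncated singular value decomposition of $A$. If it is not unique, set $\widehat A=0$. Bi-SCORE truncates the ratios $\widehat U_{it}/\widehat U_{i1}$, $2\le t\le\kappa$, at $\pm\log n$ and applies exact $k$-means to the resulting rows.

For a labeling $\hat c$, let $\operatorname{err}(\hat c)$ be the number of misclustered rows, minimized over permutations of the labels. A *spectral rule* is any map $\Psi$ from $n\times m$ matrices to row labelings. Its error at tolerance $\eta>0$ is
$$
\operatorname{err}_\eta(\Psi)=\max\Big\{\operatorname{err}(\Psi(M)):\ \max_{i,j}|M_{ij}-\widehat A_{ij}|\le \eta d/m\Big\}.
$$
The entries of $\Omega$ have order $d/m$, so $\eta$ is a relative precision. The tolerance excludes rules that try to decode the integer matrix $A$ from remote digits of $\widehat A$. All rules may depend on $n$, $m$, $P$ and $D$.

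Let $F\subseteq\mathbb R^L$ be the row space of $B$. It contains the constant vectors, because the rows of $B$ average to $(1,\dots,1)$. For two rows $p,q$ of $P$ and a subspace $E\in\{F,\mathbb R^L\}$, define
$$
\Phi(\lambda,f)=1-\lambda\sum_lp_le^{-(1-\lambda)f_l}-(1-\lambda)\sum_lq_le^{\lambda f_l},\qquad
J_E(p,q)=\sup_{0<\lambda<1,\ f\in E}\Phi(\lambda,f).
\tag{1}
$$
This optimizes a Chernoff bound over a linear class of tests, as in the theory of affine detectors (Juditsky and Nemirovski 2016). The supremum is attained, by Proposition 1 below. The following rule will be shown to have the best error exponent among spectral rules.

**Algorithm 1.** The input is a matrix $M$, together with $P$.

1. Apply $k$-means with $L$ centers to the columns of $M$. Apply it with $K$ centers to the rows of $M$ scaled to unit length.
2. Sum $M$ over the resulting $K\times L$ blocks, and scale each row of sums to have total one. Number the clusters so that this matrix is closest to $P$. Call the column labels $\hat c^c$.
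3. For $k<k'$, let $f^{kk'}$ be a maximizing $f$ in (1) for $(p,q,E)=(P_{k\cdot},P_{k'\cdot},F)$, and set $f^{k'k}=-f^{kk'}$. Give row $i$ the label $k$ if $\sum_jM_{ij}f^{kk'}_{\hat c^c_j}>0$ for every $k'\ne k$.

Ties and undefined cases are resolved arbitrarily.

**Remark 1.** The decision in Step 3 is unchanged when a row is multiplied by a positive number. Like Bi-SCORE, it needs no estimate of $\theta_i$.

### 2.3 Theoretical Property

Define the two exponents
$$
J_{\rm svd}=\min_{k\ne k'}J_F(P_{k\cdot},P_{k'\cdot}),\qquad J_{\rm all}=\min_{k\ne k'}J_{\mathbb R^L}(P_{k\cdot},P_{k'\cdot}).
$$
The weighted arithmetic–geometric mean inequality gives
$$
J_{\mathbb R^L}(p,q)=1-\min_{\lambda}\sum_lp_l^\lambda q_l^{1-\lambda},
\tag{2}
$$
attained at $f_l=\log(p_l/q_l)$. This is the Chernoff–Hellinger divergence of Abbe and Sandon (2015). For nonnegative vectors or numbers, let $I(u\,|\,p)=\sum_l\{u_l\log(u_l/p_l)-u_l+p_l\}$.

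**Proposition 1.** *Under Assumption 1, let $p,q$ be distinct rows of $P$ and let $E\in\{F,\mathbb R^L\}$.*

1. *$J_E(p,q)\ge\|p-q\|_1^2/(8K)$.*
2. *If $u,v\ge0$ and $u-v\perp E$, then $J_E(p,q)\le\max\{I(u|p),I(v|q)\}$.*
3. *The supremum in (1) is attained. At a maximizer, the vectors $u_l=p_le^{-(1-\lambda)f_l}$ and $v_l=q_le^{\lambda f_l}$ satisfy*
$$u-v\perp E,\qquad 1-\textstyle\sum_l u_l=1-\sum_l v_l=I(u|p)=I(v|q)=J_E(p,q).$$
4. *$J_{\rm svd}$ and $J_{\rm all}$ are continuous in $P$. This remains true if proportional columns are allowed.*

Appendix A.1 contains the proof. The vectors $u$ and $v$ are atypical citation profiles of the two communities that no test in $E$ can tell apart.

The next proposition shows that the tests available from $\widehat A$ are those in $F$. Let $N_i\in\mathbb Z^L$ have entries $N_{il}=\sum_{j:\,c^c_j=l}A_{ij}$, and let $\Pi$ be the orthogonal projection onto $F$.

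**Proposition 2.** *Under Assumptions 1 and 2, the following hold whp, uniformly in $i,i',j$ and in unit vectors $f\in F$:*
$$
\|\widehat A-\Omega\|_F=o(d),\qquad |\widehat A_{ij}|=O(d/n),\qquad \sum_j\widehat A_{ij}f_{c^c_j}=\langle N_i,f\rangle+o(d),
\tag{3}
$$
$$
|\widehat A_{ij}-\widehat A_{i'j}|\le \frac Cn\|\Pi(N_i-N_{i'})\|+o(d/n).
\tag{4}
$$

Appendix A.2 contains the proof. Together, the two propositions identify the best possible number of misclustered rows.

**Proposition 3.** *Under Assumptions 1 and 2, fix $\varepsilon>0$. Each bound below holds whp.*

1. *For some fixed $\eta>0$, Algorithm 1 has $\operatorname{err}_\eta\le n^{1-DJ_{\rm svd}+\varepsilon}$.*
2. *Suppose $DJ_{\rm svd}<1$. For every fixed $\eta>0$, every spectral rule has $\operatorname{err}_\eta\ge n^{1-DJ_{\rm svd}-\varepsilon}$. Bi-SCORE, run on the exact singular vectors, has $\operatorname{err}\ge n^{1-DJ_{\rm svd}-\varepsilon}$.*
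3. *Some randomized rule based on $A$ has $\operatorname{err}\le n^{1-DJ_{\rm all}+\varepsilon}$. If $DJ_{\rm all}<1$, every rule based on $A$ has $\operatorname{err}\ge n^{1-DJ_{\rm all}-\varepsilon}$.*

Appendix A.3 contains the proof. The exact recovery thresholds for $D$ are therefore $D_{\rm svd}=1/J_{\rm svd}$ for spectral rules and $D_{\rm all}=1/J_{\rm all}$ for unrestricted rules. We define
$$
\operatorname{Price}(K,L)=\sup_{P\in\mathcal P(K,L)}\frac{D_{\rm svd}}{D_{\rm all}}.
$$

To state the main theorem, for $a,b>0$ let
$$
G_{a,b}(s)=\frac{(1+s)(1-e^{-as})}{a}+\frac{(1-s)(1-e^{bs})}{b},
$$
$$
\rho_*=\sup\Big\{\frac{b(1-e^{-a})}{a+b}:\ G_{a,b}(s)\ge0\text{ for all }s\in[-1,1]\Big\},\qquad C_*=\frac1{\rho_*}.
\tag{5}
$$

**Theorem 1.** *We have $2.03<C_*<2.05$, and for all $K,L\ge2$,*
$$
\operatorname{Price}(K,L)=\begin{cases}1,& L\le K,\\ C_*,& K=2<L,\\ \infty,& 3\le K<L.\end{cases}
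$$

Appendix A.4 contains the proof. The side with more communities is embedded in fewer dimensions than it has communities, yet its exponent is unaffected. The loss falls on the side with fewer communities, whose likelihood weights $\log(p_l/q_l)$ need not lie in $F$. The next theorem measures the loss in the infinite case.

**Theorem 2.** *Let $3\le K<L$. Every $P\in\mathcal P(K,L)$ satisfies $D_{\rm svd}\le2KD_{\rm all}^2$. For every $D_0\ge4$, some $P\in\mathcal P(K,L)$ satisfies*
$$
D_{\rm all}\le D_0\qquad\text{and}\qquad D_{\rm svd}\ge KD_0^2/37 .
$$

Appendix A.5 contains the proof. Now take $D=2D_0$ with $D_0$ large. For every $\varepsilon>0$, we obtain a model with $K=3$ and $L=4$ in which exact recovery is possible, while Bi-SCORE misclusters at least $n^{1-\varepsilon}$ rows whp.

## 3 Extremal Networks

### Scenario 1: Two Row Communities

The optimality conditions of (5) produce constants $s_0\in(0,1)$ and $\mu>0$, given in Lemma A.3. For small $\varepsilon>0$, take
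$$
P=\begin{bmatrix}2\varepsilon&\varepsilon\mu(1+s_0)&1-2\varepsilon-\varepsilon\mu(1+s_0)\\ \varepsilon^2&\varepsilon\mu(1-s_0)&1-\varepsilon^2-\varepsilon\mu(1-s_0)\end{bmatrix}.
\tag{6}
$$
One citation to the first column community is almost decisive. Citations to the second are moderate evidence, and those to the third are almost no evidence. The likelihood gives the first kind a weight of $\log(2/\varepsilon)$. Up to shift and scale, the singular vectors can only use weights close to $(1,s_0,0)$. We show that $D_{\rm svd}/D_{\rm all}\to C_*$ as $\varepsilon\to0$.

### Scenario 2: Three or More Row Communities

Let $L=K+1$, $0<h\le1/4$ and $t=2h/\sqrt K$. The first three rows and four columns of $P$ are
$$
\begin{bmatrix}
(1-h)(1+t)/2&(1-h)(1-t)/2&h&0\\
(1-h)(1-t)/2&(1-h)(1+t)/2&0&h\\
0&0&1/2&1/2
\end{bmatrix}.
\tag{7}
$$
For $4\le k\le K$, set $P_{k3}=P_{k4}=1/4$ and $P_{k,k+1}=1/2$. All other entries are zero. A small perturbation in the proof makes them positive.

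The first two row communities differ mainly in their rare citations to column communities 3 and 4. The other rows cite these columns heavily, so the singular vectors give this difference little weight. It is then hidden by the noise of the frequent citations to column communities 1 and 2. The mechanism is that of unweighted least squares under unequal variances, but here it occurs even when all nodes on each side have equal expected degree.

## 4 Discussion

In balanced Poisson networks with logarithmic degrees, we have found the worst-case cost of keeping $\min(K,L)$ singular vectors. With two row communities, a suitable use of the singular vectors needs less than $2.05$ times the optimal degree. With $3\le K<L$, no constant factor suffices for Bi-SCORE or for any spectral rule with a positive tolerance.

Three questions remain open. First, $C_*$ is specific to balanced row communities and equal column degrees, and we have not determined the price without these conditions. Second, our asymptotics require $m\asymp n$, so they do not cover a fixed panel such as the eight journals studied by Xie, Pan and Zhang. Third, one may reweight the columns by their estimated communities and compute a second decomposition. Such a method uses $A$ again, so the spectral lower bounds do not apply to it.

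## Appendix A Proofs

### A.1 Proof of Proposition 1

*Part 1.* Let $\phi_l=(p_l-q_l)/\pi_l$ and $\chi=\sum_l\pi_l\phi_l^2$. Then $\phi\in F$, $|\phi_l|\le K$ and $p_l+q_l\le K\pi_l$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
\Phi(1/2,\phi/K)\ge\frac{\chi}{4K}-\frac1{8K^2}\sum_l(p_l+q_l)\phi_l^2\ge\frac\chi{8K}.
$$
The Cauchy–Schwarz inequality gives $\chi\ge\|p-q\|_1^2$.

*Part 2.* For every vector $g$, we have $\sum_lp_l(1-e^{g_l})\le I(u|p)-\langle u,g\rangle$. Apply this to $(u,p)$ with $g=-(1-\lambda)f$, and to $(v,q)$ with $g=\lambda f$. We obtain
$$
\Phi(\lambda,f)\le\lambda I(u|p)+(1-\lambda)I(v|q)+\lambda(1-\lambda)\langle u-v,f\rangle .
$$
The last term vanishes for $f\in E$.

*Parts 3 and 4.* Let $X$ and $Y$ be the two sums in (1). Optimizing over constant shifts of $f$ turns $\Phi$ into $1-X^\lambda Y^{1-\lambda}$, which is invariant under such shifts. Normalize $f$ so that $\min_l f_l=0$. Put $R=\max_l f_l$, and let $\delta$ be the smallest entry of $P$. Then $X\ge\delta$ and $Y\ge\max(1,\delta e^{\lambda R})$. These bounds and their symmetric counterparts give
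$$
X^\lambda Y^{1-\lambda}\ge\max\{\delta^\lambda,\ \delta^{1-\lambda},\ \delta e^{\lambda(1-\lambda)R}\}.
$$
By Part 1, we may therefore restrict $\lambda$ to a compact subset of $(0,1)$ and $R$ to a bounded interval, locally uniformly in $P$. This proves attainment. It also proves continuity, since $F$ varies continuously among matrices of rank $\kappa$.

At a maximizer of (1), differentiation in $f$ gives $u-v\perp E$. The constants lie in $E$, so $\sum u_l=\sum v_l=1-J_E(p,q)$. Differentiation in $\lambda$ then gives $\langle u,f\rangle=\langle v,f\rangle=0$. Hence
$$
I(u|p)=-(1-\lambda)\langle u,f\rangle+1-\sum_l u_l=J_E(p,q),
$$
and the same holds for $I(v|q)$. ∎

### A.2 Proof of Proposition 2

We use two published results. In both, $X$ is an $N\times N$ symmetric matrix with independent entries on and above the diagonal, and $C$ is an absolute constant.

**Lemma A.1** (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13). *Suppose the entries of $X$ are centered and bounded in absolute value by $b$, and the variances in each row sum to at most $\sigma^2$. Then $\mathbb P(\|X\|\ge C\sigma+t)\le Ne^{-t^2/(Cb^2)}$ for $t\ge0$.*

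**Lemma A.2** (a case of Abbe et al. 2020, Theorem 2.1). *Suppose $X^*=\mathbb EX$ has exactly $r$ positive eigenvalues, which form the diagonal matrix $\Lambda$. Let the smallest be $\Delta$, and let the largest be at most $C_0\Delta$. Let $Y$ and $Y^*$ hold the top $r$ eigenvectors of $X$ and $X^*$, and let $O$ be the orthogonal polar factor of $Y^\top Y^*$.*

*Let $\varphi$ be continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(x)/x$ nonincreasing. Suppose that $32C_0\max\{\omega,\varphi(\omega)\}\le1$, that $\|X^*\|_{2\to\infty}\le\omega\Delta$, and that $\|X-X^*\|\le\omega\Delta$ with probability at least $1-\delta_0$. Suppose also that for each $i$ and each fixed nonzero $Z\in\mathbb R^{N\times r}$, with probability at least $1-\delta_1/N$,*
$$
\|(X-X^*)_{i\cdot}Z\|\le\Delta\|Z\|_{2\to\infty}\,\varphi\Big(\frac{\|Z\|_F}{\sqrt N\|Z\|_{2\to\infty}}\Big).
$$
*Put $\beta_1=(C_0+\varphi(1))\|Y^*\|_{2\to\infty}$ and $\beta_2=\omega\|X^*\|_{2\to\infty}/\Delta$. With probability at least $1-\delta_0-2\delta_1$,*
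$$
\|Y\|_{2\to\infty}\le C(\beta_1+\beta_2),\qquad \|YO-XY^*\Lambda^{-1}\|_{2\to\infty}\le C\{C_0(\omega+\varphi(\omega))\beta_1+\beta_2\}.
$$

*Proof of Proposition 2.* Condition on $(\theta,c^r)$. By the law of large numbers, we may assume that $n^{-1}\sum_{i:\,c^r_i=k}\theta_i^2\to\mathbb E\theta_1^2/K$ for each $k$. Write $\Omega=U\Lambda V^\top$ for the compact decomposition.

After scaling by $d\sqrt{n/m}$, the singular values converge to those of a positive multiple of $B\operatorname{diag}(\sqrt\pi)$. Hence all $\kappa$ of them have order $d$. By the Perron–Frobenius theorem, so does the gap between the first two. The rows of $U$ and $V$ have norm $O(n^{-1/2})$. Moreover, $V_{j\cdot}=m^{-1/2}H_{c^c_j\cdot}$ for an $L\times\kappa$ matrix $H$ whose columns span $F$ and whose singular values have order one. The first column of $H$ can be taken positive and bounded away from zero.

Apply the lemmas to $X=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, with $N=n+m$. Since $\mathbb P(A_{ij}\ge3)\le\Omega_{ij}^3$, whp all entries are at most $2$. Truncation at $2$ changes each mean by $O((d/n)^3)$. Lemma A.1 thus gives $\|A-\Omega\|=O(\sqrt d)$ whp. Also $\|X^*\|_{2\to\infty}=O(d/\sqrt n)$, so we may take $\omega=C/\sqrt d$.

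To check the row condition, normalize $\|Z\|_{2\to\infty}=1$. Put $z_j=\|Z_{j\cdot}\|$ and $x=\|Z\|_F/\sqrt N\le1$. Then $\sum_jX^*_{ij}z_j\le Cdx$. With $t=\log(e/x)$, convexity gives
$$
\mathbb E\exp\Big(t\sum_jX_{ij}z_j\Big)\le\exp\{Cdx(e^t-1)\}\le e^{Ced}.
$$
So $\sum_jX_{ij}z_j\le(Ced+3\log N)/t$ with probability at least $1-N^{-3}$. Since $x\le1/t$, the row condition holds with $\delta_1=N^{-2}$ and $\varphi(x)=C'/\log(e/\min(x,1))$. In particular, $\varphi(\omega)\to0$.

Lemma A.2 now gives, whp,
$$
\|\widehat U\|_{2\to\infty}+\|\widehat V\|_{2\to\infty}=O(n^{-1/2}),\qquad \|\widehat UO-AV\Lambda^{-1}\|_{2\to\infty}=o(n^{-1/2}).
\tag{8}
$$
The Davis–Kahan theorem gives $\|\widehat UO-U\|+\|\widehat VO-V\|=o(1)$. Therefore $O^\top\widehat\Lambda O=(\widehat UO)^\top A(\widehat VO)=\Lambda+o(d)$, and
$$
\widehat A_{i\cdot}=(A_{i\cdot}V+r_i)(\widehat VO)^\top,\qquad \max_i\|r_i\|=o(d/\sqrt n).
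$$
Here $A_{i\cdot}V=m^{-1/2}N_i^\top H$ has norm $O(d/\sqrt n)$, by (8). This proves (4) and the entrywise bound in (3).

For a unit vector $f\in F$, the vector $(f_{c^c_j})_j$ equals $\sqrt m\,Vg$ with $\|g\|=O(1)$. Since $(\widehat VO)^\top V$ tends to the identity, the last claim in (3) follows. Finally, $\|\widehat A-\Omega\|_F\le2\sqrt{2\kappa}\,\|A-\Omega\|=o(d)$. ∎

### A.3 Proof of Proposition 3

We may assume that $\varepsilon$ is small.

*Upper bound for Algorithm 1.* By (3), every admissible $M$ satisfies $\|M-\Omega\|_F\le C\eta d$. We use a standard property of $k$-means (Lei and Rinaldo 2015, Lemma 5.3). If the true centers are $\delta$-separated and the total squared perturbation is $S$, then at most $CS/\delta^2$ points are mislabeled, provided this number is below the smallest cluster size.

Distinct columns of $\Omega$ are at distance of order $d/\sqrt n$. Its rows have norm of order $d/\sqrt n$, and after normalization they take $K$ values separated by a constant. Also $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. Hence, for small $\eta$, Step 1 mislabels $O(\eta^2n)$ rows and columns.

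Since $\sum_{ij}|M_{ij}-\Omega_{ij}|=O(\eta nd)$, the matrix in Step 2 is within $O(\eta)$ of a reordering of $P$. For small $\eta$, Step 2 therefore finds the correct numbering, up to a simultaneous permutation of rows and columns that preserves $P$. We rename the true labels accordingly. There are finitely many such renamings, and the estimates below hold for each. By (3),
$$
\Big|\sum_jM_{ij}f^{kk'}_{\hat c^c_j}-\langle N_i,f^{kk'}\rangle\Big|\le C\eta d.
\tag{9}
$$

Given $\theta_i$ and $c^r_i=k$, the counts $N_{il}$ are independent Poisson variables with means $\theta_id(P_{kl}+o(1))$. Note that $f^{kk'}$ is a maximizer in (1) for either order of $k$ and $k'$, because exchanging $p$ and $q$ replaces $(\lambda,f)$ by $(1-\lambda,-f)$. Proposition 1(3) and $\theta_i\ge1$ give
$$
\mathbb P\big(\langle N_i,f^{kk'}\rangle\le C\eta d\ \big|\ c_i^r=k\big)\le e^{C\eta d}\,\mathbb E\big[e^{-(1-\lambda)\langle N_i,f^{kk'}\rangle}\,\big|\,c_i^r=k\big]\le e^{-d(J_{\rm svd}-C\eta-o(1))}.
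$$
By (9), a row is labeled correctly for every admissible $M$ unless one of these events occurs. Choose $\eta$ with $DC\eta<\varepsilon/2$ and apply Markov's inequality.

*Upper bound for unrestricted rules.* Thin $A$ into $A'+A''$. Given $(\theta,c^r)$, the two parts are independent Poisson matrices with means $\delta\Omega$ and $(1-\delta)\Omega$. Apply Steps 1 and 2 to $\widehat{A'}/\delta$. By (3), whp only $o(m)$ columns are mislabeled.

Given also $A'$, the sums of a row of $A''$ over the estimated clusters are independent Poisson variables with means $(1-\delta)\theta_id(P_{kl}+o(1))$. Apply Step 3 to $A''$, with $E=\mathbb R^L$. The same Chernoff bound gives the exponent $(1-\delta)J_{\rm all}-o(1)$. It remains to take $\delta$ small.

*Rows with a prescribed profile.* Fix a vector $u>0$. Stirling's formula gives, uniformly in $\theta_i$,
$$
\mathbb P(N_i=\lfloor du\rfloor\mid\theta_i,\ c^r_i=k)=\exp\{-d\,(I(u\,|\,\theta_iP_{k\cdot})+o(1))\}.
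$$
The rows are i.i.d., and $\theta_i$ is arbitrarily close to $1$ with positive probability. Binomial concentration therefore yields the following fact.

> (W) If $0<\beta<1-DI(u|P_{k\cdot})$, then whp at least $n^\beta$ rows of community $k$ have $N_i=\lfloor du\rfloor$.

*Lower bound for spectral rules.* Let $k,k'$ attain $J_{\rm svd}$, and take $u,v$ from Proposition 1(3). By (W), whp there are $r=\lceil n^{1-DJ_{\rm svd}-\varepsilon/2}\rceil$ disjoint pairs of rows of the following kind. One row is in community $k$ with counts $\lfloor du\rfloor$, and the other is in community $k'$ with counts $\lfloor dv\rfloor$. Since $\Pi(u-v)=0$, (4) shows that the two rows of $\widehat A$ in a pair differ entrywise by $o(d/m)$.

Now reorder all rows, with their labels, by an independent uniform permutation. This preserves the law of the model and permutes the rows of $\widehat A$. Condition on the original data, the positions of the unpaired rows, and the unordered positions of each pair. The orders within the $r$ pairs are then independent fair coins.

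Let $M$ be the version of $\widehat A$ in which each paired row of community $k$ precedes its partner. This matrix does not depend on the coins, and it is admissible for every outcome of them. Fix a permutation of the labels. For each pair, at least one of its two orders makes $\Psi(M)$ err on that pair. The number of errors therefore stochastically dominates a $\operatorname{Bin}(r,1/2)$ variable. A union bound over the label permutations gives $\operatorname{err}_\eta(\Psi)\ge r/4$, except with probability at most $K!\,e^{-r/8}+o(1)$.

*Lower bound for unrestricted rules.* For $E=\mathbb R^L$, Proposition 1(3) gives $u=v$. Given $A$, the row labels are independent, and the law of $c^r_i$ depends only on $N_i$. We may therefore permute the labels uniformly within $\{i:N_i=\lfloor du\rfloor\}$, keeping $A$ fixed, without changing the joint law. The preceding argument with pairs and coins applies, with $J_{\rm all}$ in place of $J_{\rm svd}$.

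*Lower bound for Bi-SCORE.* Return to the vectors $u,v$ for $E=F$, and let $e_l$ denote the coordinate vectors. For small fixed $\delta>0$, apply (W) to the vectors $u\pm\delta e_l$ in community $k$ and $v\pm\delta e_l$ in community $k'$. Each of these $4L$ profiles has at least $n^{1-DJ_{\rm svd}-\varepsilon/2}$ rows. Suppose Bi-SCORE makes fewer than $n^{1-DJ_{\rm svd}-\varepsilon}$ errors. Then we can select one correctly clustered row of each profile.

By (8), uniformly over unit vectors $z$,
$$
\sqrt m\,\widehat U_{i\cdot}z=\langle N_i/d,f^z\rangle+o(1),\qquad f^z=dH\Lambda^{-1}O^\top z\in F,\qquad \|f^z\|\asymp1.
\tag{10}
$$
The gap below the first singular value gives $\widehat Ue_1=\pm Ue_1+o(1)$, so $O^\top e_1=\pm e_1+o(1)$. By (10), the entries $\widehat U_{i1}$ of the selected rows have a common sign and magnitude of order $n^{-1/2}$. By (8), their ratios are bounded and so are not truncated.

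Two clusters of an optimal $k$-means solution are weakly separated by the bisector of their centers. Multiply the separating inequality by $|\widehat U_{i1}|$. This gives a unit vector $z$ with $\widehat U_{i\cdot}z\ge0$ on the selected rows of $k$, and $\widehat U_{i\cdot}z\le0$ on those of $k'$. By (10), for every $l$,
$$
\langle u,f^z\rangle-\delta|f^z_l|\ge-o(1),\qquad\langle v,f^z\rangle+\delta|f^z_l|\le o(1).
$$
Since $\langle u-v,f^z\rangle=0$, we get $\|f^z\|=o(1)$. This contradicts (10). ∎

### A.4 Proof of Theorem 1

Define
$$
g_{a,b}(s)=\frac{ab}{a+b}\,G_{a,b}(s),\qquad h_\lambda(s)=\lambda(1+s)+(1-\lambda)(1-s)-(1+s)^\lambda(1-s)^{1-\lambda}.
$$
The proof rests on two lemmas, which are proved in Appendices A.6 and A.7.

**Lemma A.3.** *We have $0.488<\rho_*<0.492$. The supremum in (5) is attained at a pair $(a,b)$ with $a+b\le4$. For this pair there are $s_0\in(0,1)$ and $\mu>0$ with the following property. With $u_0=(1+s_0)e^{-as_0}$ and $v_0=(1-s_0)e^{bs_0}$,*
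$$
I(2e^{-a}\,|\,2)+\mu I(u_0\,|\,1+s_0)=\mu I(v_0\,|\,1-s_0)=2\rho_*,\qquad \mu s_0(v_0-u_0)=2e^{-a}.
\tag{11}
$$

**Lemma A.4.** *Let $g_*=g_{a,b}$ for the pair in Lemma A.3, and let $g_0=g_{3/2,\,3/2}$. For every $\lambda\in[1/2,1)$ there is $w\in[0,1]$ such that*
$$
\rho_*h_\lambda(s)\le(1-w)g_*(s)+wg_0(s)\qquad\text{for all }s\in(-1,1).
$$

*Proof of Theorem 1.* The bounds on $C_*$ follow from Lemma A.3. If $L\le K$, then $F=\mathbb R^L$ and the price is $1$. If $3\le K<L$, let $D_0\to\infty$ in Theorem 2, whose proof does not use this theorem. It remains to treat $K=2<L$.

*The price is at most $C_*$.* Let $p,q$ be the rows of $P$, and put $s_l=(p_l-q_l)/(p_l+q_l)$. Then $p_l=\pi_l(1+s_l)$ and $q_l=\pi_l(1-s_l)$. The space $F$ is spanned by $(1,\dots,1)$ and $(s_l)_l$.

For any $a,b>0$, taking $f_l=(a+b)s_l$ and $\lambda=b/(a+b)$ in (1) gives
$$
J_{\rm svd}\ge\sum_l\pi_l\,g_{a,b}(s_l).
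$$
By (2), $J_{\rm all}=\sum_l\pi_lh_\lambda(s_l)$ for some $\lambda\in(0,1)$. After exchanging $p$ and $q$ if necessary, $\lambda\ge1/2$. Averaging Lemma A.4 with the weights $\pi_l$ gives $\rho_*J_{\rm all}\le J_{\rm svd}$.

*The price is at least $C_*$ when $L=3$.* Take $P$ from (6). Here $s_1=1-O(\varepsilon)$, $s_2=s_0$ and $s_3=O(\varepsilon)$, so $P\in\mathcal P(2,3)$ for small $\varepsilon$. Since $h_\lambda\ge0$, the first column alone gives, for each fixed $\lambda<1$,
$$
J_{\rm all}\ge\lambda p_1-p_1^\lambda q_1^{1-\lambda}=(2\lambda-o(1))\varepsilon .
$$
Hence $J_{\rm all}\ge(2-o(1))\varepsilon$ as $\varepsilon\to0$.

To bound $J_{\rm svd}$, let $v=(q_1,\varepsilon\mu v_0,q_3)$ and $u=v+y$, where
$$
y_2=\varepsilon\mu(u_0-v_0),\qquad y_1=-y_2\,\frac{s_2-s_3}{s_1-s_3},\qquad y_3=-y_1-y_2 .
$$
Then $y\perp F$. By (11),
$$
u_1=2\varepsilon e^{-a}+O(\varepsilon^2),\qquad u_2=\varepsilon\mu u_0,\qquad u_3=p_3+O(\varepsilon).
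$$
In particular, $u>0$. Since $I$ is homogeneous of degree one, (11) also gives $I(v|q)=2\rho_*\varepsilon$ and $I(u|p)=2\rho_*\varepsilon+O(\varepsilon^2)$. Proposition 1(2) yields $J_{\rm svd}\le(2\rho_*+o(1))\varepsilon$. Therefore $J_{\rm all}/J_{\rm svd}\ge C_*-o(1)$.

*Larger $L$.* Splitting a column of a rank-$K$ matrix $P$ into two equal halves duplicates a column of $B$. This changes neither exponent. An arbitrarily small perturbation then makes the columns non-proportional, and by Proposition 1(4) it changes the exponents arbitrarily little. The lower bound therefore extends to every $L\ge3$. ∎

### A.5 Proof of Theorem 2

Since $p_l^\lambda q_l^{1-\lambda}\ge\min(p_l,q_l)$, equation (2) gives $J_{\mathbb R^L}(p,q)\le\|p-q\|_1/2$. Proposition 1(1) then gives $J_{\rm svd}\ge J_{\rm all}^2/(2K)$. This is the first claim.

For the second claim, take the matrix of Scenario 2 with $h=1/D_0$. It has rank $K$ and no proportional columns. The quantity $1-\sum_l\sqrt{P_{kl}P_{k'l}}$ equals $1-(1-h)\sqrt{1-t^2}>h$ for the pair $\{1,2\}$. For every other pair it is at least $1-1/\sqrt2>1/4\ge h$.

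We have $\pi_1=\pi_2=(1-h)/K$ and $\pi_3=\pi_4\ge(K-1)/(4K)\ge1/6$. Hence
$$
B_{1\cdot}-B_{2\cdot}=(Kt,\,-Kt,\,h/\pi_3,\,-h/\pi_3,\,0,\dots,0).
$$
The remaining generators of $F$ are $B_{1\cdot}+B_{2\cdot}$ and $B_{k\cdot}$ for $k\ge3$. Each has equal first and second coordinates, and equal third and fourth coordinates.

Put $\alpha=h^2/(Kt\pi_3)$, so that $\alpha\le3h/\sqrt K<1-h$. Define
$$
u=\Big(\frac{1-h-\alpha}2,\frac{1-h+\alpha}2,h,0,0,\dots\Big),\qquad v=\Big(\frac{1-h+\alpha}2,\frac{1-h-\alpha}2,0,h,0,\dots\Big).
$$
Then $u,v\ge0$, and $u-v=(-\alpha,\alpha,h,-h,0,\dots)$ is orthogonal to $F$. For positive numbers, $I(x|y)\le(x-y)^2/y$. Coordinates where both vectors vanish contribute nothing. Since $t^2\le1/12$,
$$
I(u|P_{1\cdot})=I(v|P_{2\cdot})\le\frac{\{\alpha+(1-h)t\}^2}{(1-h)(1-t^2)}\le\frac{25h^2/K}{(3/4)(11/12)}<\frac{37h^2}{K}.
$$

Finally, replace $P_{kl}$ by $(1-\delta)P_{kl}+\delta\pi_l$. This leaves $\pi$ and $F$ unchanged and gives a matrix in $\mathcal P(K,K+1)$. For small $\delta$, all the strict inequalities above persist. By (2) and Proposition 1(2), $J_{\rm all}>h$ and $J_{\rm svd}<37h^2/K$. Splitting columns as in Appendix A.4 covers every $L>K$. ∎

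### A.6 Proof of Lemma A.3

Expanding the exponentials gives $G_{a,b}(s)=s^2Q(s)$, where
$$
Q(s)=\sum_{r\ge2}c_rs^{r-2},\qquad c_r=\frac{(-a)^{r-2}(r-a)+b^{r-2}(r-b)}{r!}.
$$
In particular, $c_2=(4-a-b)/2$ and $c_3=(b-a)(3-a-b)/6$. Every feasible pair in (5) therefore has $a+b\le4$.

*Shape of $Q$.* Consider the region $\mathcal R=\{0.6\le a<b,\ a+b\le4\}$. There $b<15/4$, and for $r\ge5$ the function $z^{r-2}(r-z)$ increases on $[0,15/4]$. Hence $c_r>0$ for all $r\ge4$, and $Q$ is strictly convex on $[0,1]$.

Let $S(z)=\sinh(z)/z$, which increases for $z>0$. For $0<t\le1$,
$$
G_{a,b}(-t)=t\big\{(1+t)e^{-bt/2}S(bt/2)-(1-t)e^{at/2}S(at/2)\big\}.
$$
On $\mathcal R$ this is positive, because $1+t>(1-t)e^{2t}$. Thus $Q>0$ on $[-1,0)$.

*Lower bound on $\rho_*$.* At $(a,b)=(1.3,2.65)\in\mathcal R$, we have $c_2=0.025$, $c_3=-0.21375$ and $c_4>0.585$. So $c_3^2<4c_2c_4$, and $Q>0$ on $[0,1]$ as well. The pair is feasible, and its objective is $(2.65/3.95)(1-e^{-1.3})>0.488$.

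*Upper bound and attainment.* For a feasible pair, put $z=4a/(a+b)\ge a$. The objective is at most $(1-z/4)(1-e^{-z})$. This function is concave on $[0,4]$. At $z=1.3$ its value is below $0.4911$ and its derivative lies in $(0,0.003)$. At $z=1.4$ its derivative is negative. Hence $\rho_*<0.492$.

For $z\ge2$ the function is below $0.44$. So a feasible pair with objective at least $0.488$ has $b>a$. It also has $1-e^{-a}\ge0.488$, which gives $a>0.6$. These pairs form a compact subset of $\mathcal R$, so a maximizer exists.

*The active constraint.* Use the coordinates $(\xi,\zeta)=(1/a,1/b)$ and write $G=G_{a,b}$. Direct differentiation gives
$$
\nabla G(s)=\Big(I\big((1+s)e^{-as}\,\big|\,1+s\big),\ I\big((1-s)e^{bs}\,\big|\,1-s\big)\Big),
\tag{12}
$$
$$
G(s)-\langle(\xi,\zeta),\nabla G(s)\rangle=s\{(1+s)e^{-as}-(1-s)e^{bs}\}.
\tag{13}
$$
The objective equals $G(1)/\{2(\xi+\zeta)\}$. At the maximizer, its gradient is a positive multiple of $\nabla G(1)-2\rho_*(1,1)$. The second coordinate of this vector is $-2\rho_*\ne0$. So the maximizer is not an interior feasible point, and $Q$ has a zero $s_0\in[0,1]$.

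By strict convexity, this zero is unique. It is not $1$, since $G(1)>0$. It is not $0$, since $c_2=0$ would give $c_3<0$ and make $Q$ negative just to the right of $0$. Thus $s_0\in(0,1)$, and $\nabla G(s_0)\ne0$ by (12).

Suppose the gradient of the objective were not a negative multiple of $\nabla G(s_0)$. Then some direction would have positive inner product with both. A small step in that direction increases $Q$ on a fixed neighborhood of $s_0$ and keeps it positive elsewhere. It also increases the objective, which is a contradiction. Hence, for some $\mu>0$,
$$
\nabla G(1)+\mu\nabla G(s_0)=2\rho_*(1,1).
$$
By (12), this is the first part of (11). Now add (13) at $s=1$ to $\mu$ times (13) at $s=s_0$. The left side is $G(1)+\mu G(s_0)-2\rho_*(\xi+\zeta)=0$. The right side is $2e^{-a}+\mu s_0(u_0-v_0)$. This gives the second part. ∎

### A.7 Proof of Lemma A.4

*Step 1: $g_0\ge\frac34h_{1/2}$.* Both functions are even and vanish at $0$, so let $s=\tanh\tau$ with $\tau>0$. We have
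$$
h_{1/2}(s)-g_0(s)=\tfrac12\big(\sqrt{1+s}\,e^{-3s/4}-\sqrt{1-s}\,e^{3s/4}\big)^2,
$$
and therefore
$$
1-\frac{g_0(s)}{h_{1/2}(s)}=\frac{\sinh^2(\tau/2-3s/4)}{\sinh^2(\tau/2)}.
$$
If $\tau\le3s/2$, then $|\tau/2-3s/4|\le\tau/4$ because $s\le\tau$. The ratio is then at most $1/4$, by convexity of $\sinh$. If $\tau>3s/2$, we use that $\log\sinh$ has derivative at least $\coth\tau=1/s$ on $(0,\tau]$. The ratio is then at most $e^{-3/2}<1/4$. Since $\rho_*<1/2$, we conclude that
$$
g_0\ge\tfrac32\rho_*h_{1/2}.
\tag{14}
$$

*Step 2: $\lambda\le3/4$.* The function $\lambda\mapsto h_\lambda(s)$ is concave and vanishes at $0$. Hence $h_\lambda\le2\lambda h_{1/2}\le\frac32h_{1/2}$. By (14), we may take $w=1$.

*Step 3: $\lambda>3/4$.* Take $w=4(1-\lambda)$. By (14), it suffices to prove
$$
h_\lambda\le(1-w)\,g_*/\rho_*+\tfrac32\,w\,h_{1/2}.
$$
Put
$$
x=\frac{1-s}{1+s},\qquad z=x^{1/4},\qquad\psi=\frac{g_*(s)}{\rho_*(1+s)}\ge0.
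$$
After division by $1+s$, the required inequality becomes
$$
z^w\ge(1-w)(1-\psi)+w\,\frac{z^2(3-z^2)}2.
\tag{15}
$$
The left side is convex in $w$, so it lies above its tangents at $w=0$ and $w=1$.

Suppose first that $x\ge1/9$. The tangent at $w=0$ is $1+w\log z$. Since $\psi\ge0$, it suffices to show that
$$
y^2-3y+2+\log y\ge0\qquad\text{for }y=z^2\ge1/3 .
$$
This function has derivative $(2y-1)(y-1)/y$. It vanishes at $y=1$ and equals $10/9-\log3>0$ at $y=1/3$. So it is nonnegative on $[1/3,\infty)$.

Suppose next that $x<1/9$, so that $s>4/5$. The tangent at $w=1$ is $(1-w)z(1-\log z)+wz$. Since $z(3-z^2)\le2$, it suffices to show that
$$
1-\psi\le z(1-\log z).
\tag{16}
$$
Let $\nu=b/(a+b)$. Then $\rho_*=\nu(1-e^{-a})$ and $b\le4\nu$, and
$$
\psi=\frac{1-e^{-as}}{1-e^{-a}}-\frac{x(1-\nu)(e^{bs}-1)}{\rho_*}.
$$
The first term is at least $s$, by concavity. The inequality $t\le e^{t-1}$ at $t=4s(1-\nu)$ gives $(1-\nu)e^{4\nu s}\le e^{4s-1}/(4s)$. Since $\rho_*>0.488$,
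$$
1-\psi\le1-s+\frac{x\,e^{4s-1}}{4s\cdot0.488}.
\tag{17}
$$

If $x\le1/16$, then $z\le1/2$. Using $1-s\le2x$ and $e^{4s-1}/(4s)\le e^3/4$, the right side of (17) is at most
$$
13x\le\tfrac{13}8z<(1+\log2)z\le z(1-\log z).
$$

If $1/16<x<1/9$, note that the last term of (17) has logarithmic derivative $4-1/s-2/(1-s^2)$ in $s$. This is negative on $[4/5,1)$. The right side of (17) is therefore at most its value at $s=4/5$, which is below $0.843$. On the other hand, $z(1-\log z)\ge(1+\log2)/2>0.846$.

This proves (16), and hence (15). ∎

## References

Abbe, E., J. Fan, K. Wang, and Y. Zhong. 2020. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics* 48: 1452–1474.

Abbe, E., and C. Sandon. 2015. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *Proceedings of FOCS*, 670–688.

Bandeira, A. S., and R. van Handel. 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44: 2479–2506.

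Dhara, S., J. Gaudio, E. Mossel, and C. Sandon. 2022. The power of two matrices in spectral algorithms for community recovery. arXiv:2210.05893.

Gao, C., Z. Ma, A. Y. Zhang, and H. H. Zhou. 2018. Community detection in degree-corrected block models. *Annals of Statistics* 46: 2153–2185.

Jin, J. 2015. Fast community detection by SCORE. *Annals of Statistics* 43: 57–89.

Juditsky, A., and A. Nemirovski. 2016. Hypothesis testing via affine detectors. arXiv:1604.02576.

Ke, Z. T., and J. Wang. 2022. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Lei, J., and A. Rinaldo. 2015. Consistency of spectral clustering in stochastic block models. *Annals of Statistics* 43: 215–237.

Qing, H. 2026. Exact community recovery in bipartite networks. arXiv:2609.12445.

Xie, Z., R. Pan, and Y. Zhang. 2025. Bi-SCORE for weighted bipartite networks with application in knowledge source discovery. arXiv:2508.21467.

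Zhang, A. Y. 2023. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

Zhao, Y., N. Hao, and J. Zhu. 2024. Variational estimators of the degree-corrected latent block model for bipartite networks. *Journal of Machine Learning Research* 25.

Zhou, Z. 2026. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

Zhou, Z., and A. A. Amini. 2020. Optimal bipartite network clustering. *Journal of Machine Learning Research* 21.
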